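# The Best Restricted Isometry Constant of Hybrid Millimeter-Wave Sounding for Fixed Rank and Large Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid receiver with $N$ radio frequency (RF) chains sees an $N_r\times N_t$ channel through $N<N_r$ rank-one measurements per channel use. Zhang, Kim, Love, and Perrins posed the problem of choosing the sounding signals to minimize the restricted isometry property (RIP) constant of these measurements. We determine the minimum for fixed rank and large arrays. Let $\rho=KN/(N_rN_t)<1$ be the sampling ratio after $K$ channel uses, and allow the measurement map to be rescaled. Every design has RIP constant $1$ if $K\le N_t$, and at least $(1-\rho)/(1+\rho-2N/N_r)$ otherwise. When both arrays grow at fixed rank and fixed $\rho$, the best constant converges to $(1-\rho)/(1+\rho)$ if and only if $N/N_r\to0$. Independent random beams do not attain this limit. We attain it by constructing orthonormal rank-one sign matrices whose span has relative dimension close to $\rho$ and captures almost a fraction $\rho$, or more, of the energy of every matrix of the given rank. The construction needs extremely large arrays and serves to establish the limit.

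## I. Introduction

Millimeter wave links use large antenna arrays driven by few RF chains [2]. The baseband therefore learns the channel only through pairs of transmit and receive beams, and a sweep over complete bases of beams takes about $N_rN_t/N$ channel uses. Since the channel has low rank, it is natural to shorten the sweep by low-rank matrix reconstruction. Many guarantees for such reconstruction are stated in terms of the RIP [3], [4].

Zhang, Kim, Love, and Perrins [1] took this approach with independent random phase beams. Their error bound improves as the RIP constant decreases, and they left open the design of a sounding set that minimizes this constant [1, Remark 4]. They also stated that their random design has the rank-$L$ RIP with $O(L(N_r+N_t))$ measurements. A similar statement for independent unit-modulus rank-one measurements appears in [7]. In the opposite direction, Cai and Zhang [5, Lemma 2.1] showed that Gaussian rank-one measurements need order $N_rN_t$ samples for the RIP; see also [6]. All of these works concern particular random ensembles, so they do not determine what an optimized design can achieve.

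In this paper, we solve the design problem in the limit of large arrays with fixed rank. We first prove a lower bound for all sounding sets, which shows that the sample sizes stated in [1] and [7] cannot be reached by any choice of beams. We then show that the bound is asymptotically attained when $N=o(N_r)$. In that regime, the least number of channel uses that gives a prescribed RIP constant $\delta\in(0,1)$, after rescaling, is

$$
K=(1+o(1))\,\frac{1-\delta}{1+\delta}\cdot\frac{N_rN_t}{N}. \tag{1}
$$

The leading term is the same for every fixed rank, and the constant modulus constraint does not increase it.

The main work is the construction. It calls for an incomplete orthonormal family of rank-one matrices whose span captures a large part of every low-rank matrix. A family that captures a nonzero part of every rank-one matrix is known in quantum information as an *unextendible product basis* [8], [9]. The smallest captured fraction is the parameter in Terhal's construction of positive maps [11], and it can never exceed the relative dimension of the span. Much is known about the existence and sizes of these bases [10], [14], [15]. We know of no earlier construction in which the captured fraction approaches the relative dimension at a prescribed ratio in $(0,1)$. We obtain this at every ratio and for every fixed rank.

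We use three known ingredients: a $4\times4$ tile basis [9], [10], the multiplicativity argument for separable operators in [12], and the fact that a random function is a two-source extractor [13]. Each is proved below in the form needed. The new steps are the composition rule in Lemma 2 and the density reduction in Lemma 4.

Section II formulates the problem, and Section III proves the lower bound. Section IV constructs the orthonormal families. Section V turns them into hybrid sounding sets and derives the optimal constant. Section VI concludes, and the longer proofs are in the appendices.

*Notations:* $A^T$, $A^*$, $\|A\|_F$, and $\|A\|_*$ are the transpose, conjugate transpose, Frobenius norm, and nuclear norm of $A$. The Kronecker product is $\otimes$, the standard basis vectors are $e_i$, and $[m]=\{1,\dots,m\}$. Inequalities between Hermitian operators refer to the semidefinite order. A *sign vector* in $\mathbb R^n$ has all entries equal to $\pm n^{-1/2}$. A *Hadamard basis* is an orthonormal basis of sign vectors; one exists whenever $n$ is a power of two.

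## II. System Model

### A. Signal Model

We use the model of [1]. At channel use $k\in[K]$, the receiver observes

$$
y_k=W_k^*Hf_k+W_k^*n_k ,
$$

where $H\in\mathbb C^{N_r\times N_t}$, $W_k\in\mathbb C^{N_r\times N}$, $f_k\in\mathbb C^{N_t}$, and $n_k$ is white Gaussian noise. We assume $N<N_r$ throughout.

The sounding set $\mathcal S=\{(W_k,f_k)\}_{k=1}^K$ is *hybrid* if $W_k=W_{A,k}W_{D,k}$ and $f_k=F_{A,k}f_{D,k}$ with $\|f_k\|_2=1$. Here the analog factors $W_{A,k}$ and $F_{A,k}$ have $N$ columns, with entries of modulus $N_r^{-1/2}$ and $N_t^{-1/2}$, respectively. The digital factors are otherwise unrestricted. Our constructions use only one transmit RF chain and diagonal $W_{D,k}$.

The linear map $\mathcal A_{\mathcal S}$ stacks the vectors $W_k^*Hf_k$ into $M=KN$ measurements. We put

$$
\rho=\frac{KN}{N_rN_t},\qquad \nu=\frac{N}{N_r}.
$$

### B. The Design Problem

Let $\lambda_L^-$ and $\lambda_L^+$ be the minimum and maximum of $\|\mathcal A_{\mathcal S}(H)\|_2^2$ over matrices with $\operatorname{rank}H\le L$ and $\|H\|_F=1$. The RIP with constant $\delta$ and scaling $c>0$ requires

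$$
\big|\,c\|\mathcal A_{\mathcal S}(H)\|_2^2-\|H\|_F^2\,\big|\le\delta\|H\|_F^2\qquad\text{whenever }\operatorname{rank}H\le L .
$$

With the best choice of $c$, the smallest such constant is

$$
\delta_L(\mathcal S)=\frac{\lambda_L^+-\lambda_L^-}{\lambda_L^+ +\lambda_L^-}, \tag{2}
$$

where we set $\delta_L=1$ for the zero map. A lower bound on (2) applies to every scaling, including the choice $c=1/\rho$ in [1]. We write $\delta_L^{\rm opt}$ for the infimum of (2) over hybrid sets with given $N_r,N_t,N,K$.

### C. Outline of the Technique

Suppose that all beams, meaning the $f_k$ and the columns of the $W_k$, have unit norm. Then

$$
\lambda_L^-\le\rho,\qquad \lambda_L^+\ge1. \tag{3}
$$

The first inequality follows by averaging over $H=e_ie_j^T$. The second follows by taking $H=wf^*$ for a measured pair of beams $(w,f)$.

The difficulty is to approach both bounds at once. A proper subset of an orthonormal basis of rank-one matrices has $\lambda_L^+=1$, but it misses the omitted basis matrices entirely. Independent random beams overlap one another, which raises $\lambda_L^+$ to at least about $1+\rho$ (Remark 3).

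We proceed in two stages. First, we build an orthonormal rank-one family that omits a tiny fraction of the dimensions and loses little energy from any low-rank matrix. Second, we apply this family repeatedly, with changes of basis that prevent one channel from suffering the worst loss at every repetition. The total loss is then governed by the number of omitted dimensions.

## III. A Lower Bound for Every Sounding Set

The following bound needs no modulus or power constraint.

**Theorem 1.** *Let $N<N_r$ and $L\ge1$, and let $W_k$ and $f_k$ be arbitrary. If $K\le N_t$, then $\delta_L(\mathcal S)=1$. If $K>N_t$, then*

$$
\delta_L(\mathcal S)\ge\frac{1-\rho}{1+\rho-2\nu}. \tag{4}
$$

*Equivalently, $\delta_L(\mathcal S)\le\delta<1$ requires*

$$
K\ge N_t+\frac{1-\delta}{1+\delta}\cdot\frac{N_t(N_r-N)}{N}. \tag{5}
$$

*Proof:* Since $\delta_L\ge\delta_1$, it suffices to treat $L=1$. We may assume $\lambda_1^->0$, since otherwise $\delta_1=1$. Define

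$$
B(v)=\sum_k|v^*f_k|^2\,W_kW_k^*,\qquad t_k=\|W_k\|_F^2,\qquad F=\sum_kt_kf_kf_k^* .
$$

We have $\|\mathcal A_{\mathcal S}(uv^*)\|_2^2=u^*B(v)u$. Hence the eigenvalues of $B(v)$ lie between $\lambda_1^-\|v\|_2^2$ and $\lambda_1^+\|v\|_2^2$. Since $\operatorname{tr}B(v)=v^*Fv$, the matrix $F$ is positive definite.

The numbers $t_kf_k^*F^{-1}f_k$ sum to $N_t$. Choose $k$ for which this number, denoted by $\ell$, is at least $N_t/K$, and take $v=\sqrt{t_k}\,F^{-1}f_k$. Then $B(v)$ has trace $\ell$, and its $k$th summand has trace $\ell^2$.

Let $E$ be an orthogonal projector of rank $N$ whose range contains the columns of $W_k$. It follows that

$$
\begin{aligned}
N\lambda_1^+\|v\|_2^2&\ge\operatorname{tr}\big(EB(v)\big)\ge\ell^2,\\
(N_r-N)\lambda_1^-\|v\|_2^2&\le\operatorname{tr}\big((I-E)B(v)\big)\le\ell-\ell^2 .
\end{aligned}
$$

Dividing gives

$$
0<\frac{\lambda_1^-}{\lambda_1^+}\le\frac{N}{N_r-N}\Big(\frac K{N_t}-1\Big)=\frac{\rho-\nu}{1-\nu}.
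$$

Thus $K>N_t$, and (2) yields (4) and (5). ∎

**Remark 1.** At fixed rank and with both arrays growing, Theorem 1 forces $\delta_L\to1$ whenever $M=O(L(N_r+N_t))$. It therefore contradicts [1, Theorem 3], and also [7, Theorem 2] if the constant there is independent of the dimensions. It likewise excludes the bounded overhead suggested in [1, Remark 1]. The argument in [1] treats the entries of a measurement matrix $X=wf^*$ as independent, whereas they satisfy $X_{11}X_{22}=X_{12}X_{21}$.

For the system simulated in [1], with $N_r=36$, $N_t=144$, and $N=4$, every design has $\delta_L\ge23/25$ at $K=192$ and $\delta_L\ge19/29$ at $K=384$. This does not conflict with the reported estimation performance, because recovery can succeed without the RIP [5].

## IV. Orthonormal Rank-One Designs

### A. Preliminaries

We regard $\mathbb C^{n\times n}$ as a Hilbert space with $\langle X,Y\rangle=\operatorname{tr}(X^*Y)$, and say that an operator on it has *size* $n$. The identity operator is $\mathcal I$. For a Hermitian operator $\mathcal T$, put $\mathcal T[X]=\langle X,\mathcal TX\rangle$. The projector onto a unit matrix $X$ is $\Pi_X$, and $E\boxtimes F$ denotes the operator $X\mapsto EXF^T$. Tensor products are defined by $(\mathcal T\otimes\mathcal T')(X\otimes X')=\mathcal TX\otimes\mathcal T'X'$.

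Two elementary facts will be used repeatedly.

**(F1)** If $H=\sum_{i,j}H_{ij}\otimes e_ie_j^T$, then $(\mathcal T\otimes\mathcal I)[H]=\sum_{i,j}\mathcal T[H_{ij}]$, and each $H_{ij}$ is a submatrix of $H$. Hence an upper or lower bound $c\|X\|_F^2$ on $\mathcal T[X]$, valid for rank at most $L$, passes to $\mathcal T\otimes\mathcal I$. The second factor may be rectangular.

**(F2)** For real unit vectors $x,y$,
$$(\Pi_{xy^T}\otimes\mathcal T)[H]=\mathcal T\big[(x\otimes I)^TH(y\otimes I)\big].$$
The matrix on the right has rank at most $\operatorname{rank}H$.

A *sign projector* is an orthogonal projector whose range has an orthonormal basis of matrices $xy^T$, where $x$ and $y$ are sign vectors. We call this a *sign basis*. Tensor products and orthogonal sums of sign projectors are sign projectors.

The *density* of a projector $\mathcal P$ of size $n$ is $p=\operatorname{tr}\mathcal P/n^2$. We call $\mathcal P$ *$(L,\varepsilon)$-uniform* if

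$$
\mathcal P[H]\ge(1-\varepsilon)\,p\,\|H\|_F^2\qquad\text{for all complex $H$ with }\operatorname{rank}H\le L. \tag{6}
$$

The average of $\mathcal P[e_ie_j^T]$ is $p$, so the factor $(1-\varepsilon)p$ cannot be replaced by any number larger than $p$.

### B. A Nearly Complete Design

A *nested pair* consists of projectors $\mathcal U\le\mathcal V$ such that $\mathcal U$, $\mathcal V$, $\mathcal I-\mathcal U$, and $\mathcal I-\mathcal V$ are all sign projectors. Its *gap* is the projector $\mathcal Q=\mathcal V-\mathcal U$. The complement of a gap is a sign projector, because it is the orthogonal sum

$$
\mathcal I-\mathcal Q=\mathcal U+(\mathcal I-\mathcal V). \tag{7}
$$

Our starting point is a sign version of the basis GenTiles1 of [9], [10].

**Lemma 1.** *There is a nested pair $(\mathcal U_1,\mathcal V_1)$ of size $16$ whose gap $\mathcal Q_1$ has density $7/16$ and has no rank-one matrix in its range.*

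*Proof:* See Appendix A. ∎

Tensor products of bipartite unextendible product bases are again unextendible [9], but this operation decreases the captured energy. The next lemma lets us take tensor products of the *omitted* subspaces instead.

**Lemma 2.** *If $\mathcal Q$ and $\mathcal Q'$ are gaps of nested pairs, then so is $\mathcal Q\otimes\mathcal Q'$.*

*Proof:* Let the pairs be $(\mathcal U,\mathcal V)$ and $(\mathcal U',\mathcal V')$. For $\mathcal X\in\{\mathcal U,\mathcal V\}$, define

$$
\Phi(\mathcal X)=\mathcal X\otimes\mathcal V'+(\mathcal I-\mathcal X)\otimes\mathcal U' .
$$

This is an orthogonal sum of sign projectors, and so is

$$
\mathcal I-\Phi(\mathcal X)=\mathcal X\otimes(\mathcal I-\mathcal V')+(\mathcal I-\mathcal X)\otimes(\mathcal I-\mathcal U').
$$

Finally, $\Phi(\mathcal V)-\Phi(\mathcal U)=(\mathcal V-\mathcal U)\otimes(\mathcal V'-\mathcal U')\ge0$. Thus $(\Phi(\mathcal U),\Phi(\mathcal V))$ is a nested pair with the required gap. ∎

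**Theorem 2.** *There is an absolute constant $\theta<1$ with the following property. For every $T\ge1$, there is a projector $\mathcal Q$ of size $16^T$ and density $(7/16)^T$ such that $\mathcal I-\mathcal Q$ is a sign projector and*

$$
\mathcal Q[X]\le\theta^T\operatorname{rank}(X)\,\|X\|_F^2\qquad\text{for all }X. \tag{8}
$$

*Proof:* Take $\mathcal Q=\mathcal Q_1^{\otimes T}$. Lemmas 1 and 2, together with (7), give every assertion except (8). Define

$$
\mathcal M=\tfrac12(\mathcal I+\mathcal Q_1)=\tfrac12\mathcal V_1+\tfrac12(\mathcal I-\mathcal U_1).
$$

The first expression shows that $\mathcal Q_1\le\mathcal M$. By Lemma 1 and compactness, it also shows that the maximum $\theta$ of $\mathcal M[X]$ over unit rank-one matrices is less than $1$. The second expression shows that $\mathcal M=\frac12\sum_i\Pi_{x_iy_i^T}$ for some sign vectors $x_i,y_i$.

We now argue by induction on $T$, as in [12]. Let $H$ have rank one, and put $H_i=(x_i\otimes I)^TH(y_i\otimes I)$. Facts (F2) and (F1) give

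$$
\mathcal M^{\otimes T}[H]=\tfrac12\sum_i\mathcal M^{\otimes(T-1)}[H_i]
\le\theta^{T-1}\cdot\tfrac12\sum_i\|H_i\|_F^2
=\theta^{T-1}(\mathcal M\otimes\mathcal I)[H]\le\theta^T\|H\|_F^2 .
$$

Since $\mathcal Q\le\mathcal M^{\otimes T}$, this proves (8) for rank one. For general $X$, the singular value decomposition and the triangle inequality give

$$
\|\mathcal QX\|_F\le\theta^{T/2}\|X\|_*\le\theta^{T/2}\sqrt{\operatorname{rank}X}\,\|X\|_F .
$$

Squaring proves (8). ∎

### C. Reducing the Density

Suppose that the family in Theorem 2 omits a fraction $\eta$ of the dimensions and loses at most a fraction $\varepsilon$ of the energy. Its $t$th tensor power has density $(1-\eta)^t$, but the resulting energy guarantee is only $(1-\varepsilon)^t$. This is insufficient, since $\eta$ may be much smaller than $\varepsilon$. We need to reduce the density without accumulating losses in (6).

The following lemma supplies two auxiliary objects.

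**Lemma 3.** *Fix positive integers $J$ and $G$. For every sufficiently large power of two $m$, with $R=\lceil m^{1/4}\rceil$, the following exist.*

*(i) Hadamard bases $\{\phi^j_a\}_{a\in[m]}$ of $\mathbb R^m$, for $j\in[J]$, such that $|(\phi_a^j)^T\phi_{a'}^{j'}|\le m^{-1/3}$ whenever $j\ne j'$.*

*(ii) A map $g:[m]^2\to[G]$ such that*

$$
\Big|\sum_{a,b}\Big(\mathbf 1\{g(a,b)=c\}-\frac1G\Big)\alpha_a\beta_b\Big|\le16\,m^{-1/10} \tag{9}
$$

*for every $c\in[G]$ and all $\alpha,\beta\in\mathbb C^m$ with $\ell_1$ norms at most $1$ and $\ell_\infty$ norms at most $1/R$.*

*Proof:* See Appendix B. ∎

The next lemma is the central step. The parameter $\varepsilon$ is the same in its hypothesis and its conclusion.

**Lemma 4.** *Let $0<\varepsilon<1$. Let $\mathcal Q$ be a projector of size $d$ and density $\eta>0$ such that $\mathcal I-\mathcal Q$ is a sign projector and*

$$
\mathcal Q[X]\le\varepsilon\|X\|_F^2\qquad\text{whenever }\operatorname{rank}X\le L+2. \tag{10}
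$$

*Let $\mathcal P$ be an $(L,\varepsilon)$-uniform sign projector of density $p>0$ whose size $D$ is a power of two. Then, for every sufficiently large power of two $m$, there is an $(L,\varepsilon)$-uniform sign projector of size $dmD$ and density $(1-\eta)p$.*

*Proof:* See Appendix C. ∎

The new projector acts on three tensor factors. It resolves the first factor in a sign basis $Z_1,\dots,Z_J$ of $\mathcal I-\mathcal Q$. For the component $Z_j$, it resolves the rows and columns of the second factor in the $j$th basis of Lemma 3. For the resulting indices $(a,b)$, it applies a rotated copy of $\mathcal P$, selected by $g(a,b)$, to the third factor.

By (9), a low-rank channel can favor a bad rotation only by concentrating its row or column vectors in the $j$th basis. The bases are nearly unbiased, so each part of the channel can do this for at most two values of $j$, one on each side. Removing those two components raises the rank by at most two, which explains the $L+2$ in (10).

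We can now state the main result of this section.

**Theorem 3.** *For every $L\ge1$ and all $\varepsilon,r\in(0,1)$, there are a power of two $D$ and a number $p\in((1-\varepsilon)r,\,r]$ with the following property. There are $pD^2$ orthonormal matrices $x_iy_i^T$, with sign vectors $x_i,y_i\in\mathbb R^D$, such that*

$$
(1-\varepsilon)\,p\,\|H\|_F^2\le\sum_{i=1}^{pD^2}|x_i^THy_i|^2\le\|H\|_F^2 \tag{11}
$$

*for every $H\in\mathbb C^{D\times D}$ of rank at most $L$.*

*Proof:* Choose $T$ with $(L+2)\theta^T\le\varepsilon$, and take $\mathcal Q$ from Theorem 2. Then (10) holds. Averaging (10) over the matrices $e_ie_j^T$ shows that $\eta=(7/16)^T\le\varepsilon$.

The identity of size $1$ is an $(L,\varepsilon)$-uniform sign projector of density $1$. Applying Lemma 4 to it $t$ times gives one of density $(1-\eta)^t$ whose size is a power of two. Take the least $t$ for which $p=(1-\eta)^t\le r$. Then $p>(1-\eta)r\ge(1-\varepsilon)r$. For a sign basis of this projector, the lower bound in (11) is (6), and the upper bound is Bessel's inequality. ∎

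**Remark 2.** Each application of Lemma 4 increases the size polynomially, and about $\eta^{-1}\ln(1/r)$ applications are needed. For fixed $r$ and small $\varepsilon$, the resulting bound on $D$ is doubly exponential in a power of $L/\varepsilon$. Theorem 3 therefore does not supply beams for arrays of present-day size.

## V. The Optimal RIP Constant and Channel Estimation

### A. Hybrid Sounding Sets

In a hybrid system, the $N$ measurements of one channel use share a transmit beam. For dimensions that are powers of two, this can be arranged with one-bit phase shifters and no digital combining.

**Theorem 4.** *Let $L,\varepsilon,D,p$ be as in Theorem 3. Suppose that $N_r,N_t,N$ are powers of two with $N_r\ge DN$ and $N_t\ge D$. Then there is a hybrid sounding set with $\rho=p$ in which all beams are sign vectors, $W_{D,k}=I$, and the $M$ measurement matrices are orthonormal. It satisfies*

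$$
\lambda_L^-\ge(1-\varepsilon)\rho,\qquad\lambda_L^+=1 .
$$

*Proof:* Fix Hadamard bases $\{h\}$ of $\mathbb R^{N_r/D}$ and $\{h'\}$ of $\mathbb R^{N_t/D}$. For each $i$ in (11) and each $h'$, transmit $y_i\otimes h'$. Receive with the beams $x_i\otimes h$, taking $N$ of them per channel use. This requires

$$
K=pD^2\cdot\frac{N_t}{D}\cdot\frac{N_r}{DN}=p\,\frac{N_rN_t}{N}
$$

channel uses. The measurement matrices form an orthonormal basis of the range of $\mathcal P\otimes\mathcal I$, where $\mathcal P=\sum_i\Pi_{x_iy_i^T}$. The claims follow from (F1), (11), and (3). ∎

For other array sizes, a vanishing fraction of additional channel uses handles the dimensions left over after division by $D$. This gives our main theorem.

**Theorem 5.** *Fix $L\ge1$ and $\rho_0\in(0,1)$. Consider any sequence of systems with $N<N_r$, $N_r,N_t\to\infty$, and $\rho\to\rho_0$. Then*

$$
\delta_L^{\rm opt}\longrightarrow\frac{1-\rho_0}{1+\rho_0}\qquad\text{if and only if}\qquad\frac N{N_r}\to0 .
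$$

*Proof:* See Appendix D. ∎

Formula (1) follows. Its lower bound is (5). For its upper bound, apply Theorem 5 with $\rho_0$ slightly larger than $(1-\delta)/(1+\delta)$.

**Remark 3.** The random design of [1] is strictly suboptimal in this limit. Take $H=wf_1^*$, where $w$ is a column of $W_1$. The first channel use contributes energy at least $1$. Given that use, the others contribute independent energies with mean $N/(N_rN_t)$. Their second moments are at most four times the squared mean, because a unit random phase beam $z\in\mathbb C^n$ satisfies $\mathbb E|z^*u|^4\le2/n^2$ for every unit $u$.

Chebyshev's inequality now gives $\lambda_1^+\ge1+\rho_0-o(1)$ with probability tending to one. Together with (3), this yields

$$
\delta_L\ge\frac1{1+2\rho_0}-o(1).
$$

Thus random beams asymptotically stay above $1/3$ at every sampling ratio below one, while the optimal constant tends to zero as $\rho_0\to1$. At $\rho_0=0.9$, the optimum is $1/19$ and the lower bound for random beams is $5/14$.

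### B. Estimation Error Bound

Let $H$ have rank at most $L$, and write $y=\mathcal A_{\mathcal S}(H)+\tilde n$. Suppose that $\widehat H$ minimizes $\|y-\mathcal A_{\mathcal S}(\cdot)\|_2$ over a set of matrices of rank at most $L$ that contains $H$. As in the proof of [1, Theorem 4], the triangle inequality gives $\|\mathcal A_{\mathcal S}(\widehat H-H)\|_2\le2\|\tilde n\|_2$.

For the design in Theorem 4, built for rank $2L$, we conclude that

$$
\|\widehat H-H\|_F^2\le\frac{4\|\tilde n\|_2^2}{\lambda_{2L}^-}\le\frac{4N_rN_t\|\tilde n\|_2^2}{(1-\varepsilon)M}. \tag{12}
$$

This is the RIP term in the error bound of [1], with $\varepsilon$ in place of the RIP constant. By (3), no design with unit-norm beams improves the coefficient $4/\lambda_{2L}^-$ by more than a factor $1-\varepsilon$. This optimality concerns that particular bound; we make no claim about the minimax estimation error.

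**Remark 4.** With unit-norm beams and the scaling $c=1/\rho$ of [1], inequality (3) shows that the RIP constant is at least $1/\rho-1$. In particular, a constant below one requires $\rho>1/2$. If $\varepsilon\le1/r-1$ in Theorem 3, the design in Theorem 4 has constant exactly $1/\rho-1$. Under that scaling, it is therefore an exact minimizer among unit-norm designs of the same dimensions.

## VI. Conclusions

We have determined how far the RIP constant of open-loop hybrid sounding can be reduced by design. For fixed rank, growing arrays, and $N=o(N_r)$, the optimal constant at sampling ratio $\rho\in(0,1)$ tends to $(1-\rho)/(1+\rho)$. A prescribed RIP constant below one thus saves only a constant fraction of a full beam sweep, and (1) gives that fraction. Two questions remain open: how large the arrays must be to approach the limit, and what the exact limit is when $N$ is proportional to $N_r$.

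## Appendix A: Proof of Lemma 1

*The tile structure.* Index the rows and columns of a $4\times4$ matrix by $\mathbb Z_4$. The sixteen matrices

$$
\frac{e_i(e_i\pm e_{i+1})^T}{\sqrt2},\qquad\frac{(e_{i+1}\pm e_{i+2})e_i^T}{\sqrt2},\qquad i\in\mathbb Z_4, \tag{13}
$$

form an orthonormal basis, since their eight supports partition the entries. Let $\mathcal V_0$ project onto the span of the eight matrices with a plus sign. Let $\mathcal U_0$ project onto the all-ones matrix. Then $\mathcal U_0\le\mathcal V_0$, and $\mathcal Q_0=\mathcal V_0-\mathcal U_0$ has rank $7$.

Suppose that $uv^T\ne0$ lies in the range of $\mathcal Q_0$. Then, for all $i$,

$$
u_i(v_i-v_{i+1})=0,\qquad v_i(u_{i+1}-u_{i+2})=0,\qquad\Big(\sum_ju_j\Big)\Big(\sum_jv_j\Big)=0 .
$$

The substitution $(u_i,v_i)\mapsto(v_i,u_{i+1})$ preserves this system, so we may assume $\sum_jv_j=0$.

The vector $v$ is then nonconstant. Hence $v_i\ne v_{i+1}$ for at least two indices $i$, and $u$ vanishes at those indices. It follows that $u$ is nonconstant, and the second equation forces $v$ to vanish at two or more indices. Thus $v$ has exactly two nonzero entries, and they are negatives of each other.

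If these entries are not cyclically adjacent, the first equation gives $u=0$. If they occur at $i$ and $i+1$, it makes $u$ a nonzero multiple of $e_{i+2}$, which violates the second equation at $i$. Therefore the range of $\mathcal Q_0$ contains no rank-one matrix.

*Conversion to sign vectors.* Let $\mathcal B$ be the union of the two orthonormal bases $\{(1,0)^T,(0,1)^T\}$ and $\{(1,\pm1)^T/\sqrt2\}$ of $\mathbb R^2$. Identify $\mathbb R^4$ with $\mathbb R^2\otimes\mathbb R^2$ by labeling $0,1,2,3$ as $00,01,11,10$. Cyclically adjacent labels differ in one bit. Hence each matrix in (13) has, up to sign, the form

$$
(a\otimes a')(b\otimes b')^T,\qquad a,a',b,b'\in\mathcal B. \tag{14}
$$

The ranges of $\mathcal U_0$ and $\mathcal I-\mathcal U_0$ also have orthonormal bases of this form, with all four factors taken from the second basis.

Define the orthogonal matrix

$$
O=\frac12\left(\begin{bmatrix}1&1\\1&-1\end{bmatrix}\otimes\begin{bmatrix}1&1\\1&-1\end{bmatrix}\right)\operatorname{diag}(1,1,1,-1).
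$$

If $a$ and $c$ belong to the same one of the two bases, then $O(a\otimes c)$ is a sign vector. This is immediate for the first basis. For the second, $\operatorname{diag}(1,1,1,-1)(a\otimes c)$ is a sign vector with an odd number of negative entries. Each row of the Hadamard factor has an even number, so each inner product is $\pm1/2$.

Let $\widetilde O$ be the orthogonal map on $\mathbb R^{16}$ that sends $a\otimes a'\otimes c\otimes c'$ to $O(a\otimes c)\otimes O(a'\otimes c')$. Obtain $\mathcal U_1$ and $\mathcal V_1$ by conjugating $\mathcal U_0\otimes\mathcal I$ and $\mathcal V_0\otimes\mathcal I$ with $\widetilde O\boxtimes\widetilde O$, where $\mathcal I$ has size $4$.

For each basis matrix $X$ of the form (14), choose the product basis of $X\otimes\mathbb C^{4\times4}$ in which each new binary factor runs over the basis containing its partner. This basis is mapped to a sign basis. Thus $(\mathcal U_1,\mathcal V_1)$ is a nested pair with a gap of density $7/16$.

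A rank-one matrix in the range of $\mathcal Q_0\otimes\mathcal I$ would have a nonzero rank-one submatrix in the range of $\mathcal Q_0$, which is impossible. Since $\widetilde O\boxtimes\widetilde O$ preserves rank, the lemma follows. ∎

## Appendix B: Proof of Lemma 3

For (i), apply $J$ independent diagonal matrices of random signs to a fixed Hadamard basis. An inner product between vectors from different bases is an average of $m$ independent signs. By Hoeffding's inequality, (i) fails with probability at most $2J^2m^2\exp(-m^{1/3}/2)$, which tends to zero.

For (ii), choose the values of $g$ independently and uniformly, and put $\gamma=m^{-1/10}$. For $c\in[G]$ and sets $A,B\subseteq[m]$ of size at most $R$, Hoeffding's inequality gives

$$
\Pr\Big(\Big|\sum_{a\in A,\,b\in B}\big(\mathbf 1\{g(a,b)=c\}-1/G\big)\Big|>\gamma R^2\Big)\le2e^{-2\gamma^2R^2}.
$$

There are at most $G(m+1)^{2R}$ choices of $(c,A,B)$. Since $\gamma^2R\ge m^{1/20}$, the union bound tends to zero. Fix $g$ for which none of these events occurs.

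Every nonnegative vector with $\ell_1$ norm at most $1$ and $\ell_\infty$ norm at most $1/R$ is a convex combination of vectors $\mathbf 1_A/R$ with $|A|\le R$. For two such vectors, the left side of (9) is therefore at most $\gamma$. Splitting each complex vector into the positive and negative parts of its real and imaginary parts gives the bound $16\gamma$. ∎

## Appendix C: Proof of Lemma 4

*Step 1: Construction.* Write $D=2^s$. Let $\Gamma$ and $\Gamma'$ range over the $s$-fold Kronecker products of

$$
\begin{bmatrix}1&0\\0&1\end{bmatrix},\quad\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
$$

Conjugating $\mathcal P$ by the $G=D^4$ operators $\Gamma\boxtimes\Gamma'$ gives projectors $\mathcal P_1,\dots,\mathcal P_G$. Since $\Gamma$ and $\Gamma'$ are signed permutations, every $\mathcal P_c$ is an $(L,\varepsilon)$-uniform sign projector of density $p$.

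Averaging a $2\times2$ matrix over conjugation by the four displayed matrices gives half its trace times the identity. Applying this in each of the $2s$ binary factors of $\mathbb C^{D\times D}$ yields

$$
\frac1G\sum_{c=1}^G\mathcal P_c=p\,\mathcal I. \tag{15}
$$

Let $Z_j=x_jy_j^T$, $j\in[J]$, be a sign basis of $\mathcal I-\mathcal Q$, where $J=(1-\eta)d^2$. With the objects of Lemma 3, define

$$
\mathcal P'=\sum_{j=1}^J\ \sum_{a,b=1}^m\Pi_{Z_j}\otimes\Pi_{\phi_a^j(\phi_b^j)^T}\otimes\mathcal P_{g(a,b)} .
$$

The summands are mutually orthogonal sign projectors. Hence $\mathcal P'$ is a sign projector of size $dmD$ and density $(1-\eta)p$. It remains to verify (6).

*Step 2: Light and heavy components.* Let $H$ have unit Frobenius norm and rank at most $L$. Write $H=\sum_{l=1}^Ls_lu_lv_l^T$, with unit vectors $u_l,v_l$, numbers $s_l\ge0$, and $\sum_ls_l^2=1$. Put

$$
u_l^{ja}=(x_j\otimes\phi_a^j\otimes I_D)^Tu_l,\qquad v_l^{jb}=(y_j\otimes\phi_b^j\otimes I_D)^Tv_l,\qquad H^{jab}=\sum_ls_l\,u_l^{ja}(v_l^{jb})^T .
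$$

Set $q=(\mathcal Q\otimes\mathcal I\otimes\mathcal I)[H]$. By (F2),

$$
\mathcal P'[H]=\sum_{j,a,b}\mathcal P_{g(a,b)}[H^{jab}],\qquad\sum_{j,a,b}\|H^{jab}\|_F^2=1-q .
$$

Define

$$
A_j=\{a:\max_l\|u_l^{ja}\|_2^2>1/R\},\qquad B_j=\{b:\max_l\|v_l^{jb}\|_2^2>1/R\}.
$$

For each $j$ and $l$, we have $\sum_a\|u_l^{ja}\|_2^2\le1$ and $\sum_b\|v_l^{jb}\|_2^2\le1$. Therefore $|A_j|,|B_j|\le LR$.

Call $(j,a,b)$ *light* if $a\notin A_j$ and $b\notin B_j$, and *heavy* otherwise. Let $h$ be the sum of $\|H^{jab}\|_F^2$ over heavy triples. The light triples then have total energy $1-q-h$.

*Step 3: The light components see the average projector.* Fix $j$, $c$, and a member $xy^T$ of a sign basis of $\mathcal P_c$. We have

$$
|x^TH^{jab}y|^2=\sum_{l,l'}s_ls_{l'}\,\alpha_a^{ll'}\beta_b^{ll'},
$$

where

$$
\alpha_a^{ll'}=(x^Tu_l^{ja})\overline{(x^Tu_{l'}^{ja})},\qquad\beta_b^{ll'}=(y^Tv_l^{jb})\overline{(y^Tv_{l'}^{jb})}.
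$$

By the Cauchy–Schwarz inequality, $\alpha^{ll'}$ and $\beta^{ll'}$ have $\ell_1$ norms at most $1$. After their entries in $A_j$ and $B_j$, respectively, are set to zero, their $\ell_\infty$ norms are at most $1/R$. Thus (9) applies to the sum over light triples with this $j$.

By (15),

$$
\mathcal P_{g(a,b)}-p\,\mathcal I=\sum_c\big(\mathbf 1\{g(a,b)=c\}-1/G\big)\mathcal P_c .
$$

There are $J$ choices of $j$, $D^4$ choices of $c$, and at most $D^2$ basis matrices for each $c$. Also, $\sum_{l,l'}s_ls_{l'}\le L$. Summing (9) over these choices gives

$$
\sum_{\text{light}}\mathcal P_{g(a,b)}[H^{jab}]\ge p(1-q-h)-\zeta,\qquad\zeta=16JD^6L\,m^{-1/10}.
$$

Every $H^{jab}$ has rank at most $L$, so the heavy triples contribute at least $(1-\varepsilon)ph$. Consequently,

$$
\mathcal P'[H]\ge p\,(1-q-\varepsilon h)-\zeta. \tag{16}
$$

*Step 4: A joint bound on $q$ and $h$.* Put $\xi=JLR\,m^{-1/3}$. We will show that

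$$
q+\varepsilon h\le\varepsilon+2\xi. \tag{17}
$$

Define the real orthogonal projectors

$$
E_j=\sum_{a\in A_j}\phi_a^j(\phi_a^j)^T,\qquad F_j=\sum_{b\in B_j}\phi_b^j(\phi_b^j)^T ,
$$

and let $\mathcal T_j=\mathcal I-(I-E_j)\boxtimes(I-F_j)$. Then

$$
h=\sum_j(\Pi_{Z_j}\otimes\mathcal T_j\otimes\mathcal I)[H].
$$

The nonzero eigenvalues of $\sum_jE_j$ are those of a Gram matrix of at most $JLR$ unit vectors. Its off-diagonal entries have modulus at most $m^{-1/3}$. Hence $\sum_jE_j\le(1+\xi)I$, and likewise $\sum_jF_j\le(1+\xi)I$.

Set $\widetilde E_j=E_j/(1+\xi)$ for $j\in[J]$, and $\widetilde E_0=I-\sum_{j=1}^J\widetilde E_j$. Define $\widetilde F_0,\dots,\widetilde F_J$ in the same way. Each family consists of positive semidefinite matrices that sum to $I$. Let

$$
\widetilde{\mathcal T}_j=\mathcal I-(I-\widetilde E_j)\boxtimes(I-\widetilde F_j)=\sum_{\substack{0\le i,i'\le J\\ j\in\{i,i'\}}}\widetilde E_i\boxtimes\widetilde F_{i'} .
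$$

This operator differs from $\mathcal T_j$ by at most $2\xi$ in operator norm. Since the $\Pi_{Z_j}$ are mutually orthogonal, replacing every $\mathcal T_j$ by $\widetilde{\mathcal T}_j$ changes $h$ by at most $2\xi$.

For $0\le i,i'\le J$, let $\mathcal Z_{ii'}$ project onto the span of the matrices $Z_j$ with $j\in\{i,i'\}\setminus\{0\}$. Put

$$
H_{ii'}=(I_d\otimes\widetilde E_i^{1/2}\otimes I_D)\,H\,(I_d\otimes\widetilde F_{i'}^{1/2}\otimes I_D).
$$

These matrices have rank at most $L$ and satisfy $\sum_{i,i'}\|H_{ii'}\|_F^2=1$. They also satisfy $\sum_{i,i'}(\mathcal Q\otimes\mathcal I\otimes\mathcal I)[H_{ii'}]=q$. Expanding $\widetilde{\mathcal T}_j$ therefore gives

$$
q+\varepsilon h\le2\xi+\sum_{i,i'}\big((\mathcal Q+\varepsilon\mathcal Z_{ii'})\otimes\mathcal I\otimes\mathcal I\big)[H_{ii'}]. \tag{18}
$$

Now let $X\in\mathbb C^{d\times d}$ have rank at most $L$. The matrix $X'=X-\mathcal Z_{ii'}X$ has rank at most $L+2$. Moreover, $\mathcal QX'=\mathcal QX$, because $\mathcal Q$ annihilates every $Z_j$. By (10),

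$$
\mathcal Q[X]=\mathcal Q[X']\le\varepsilon\|X'\|_F^2=\varepsilon\big(\|X\|_F^2-\mathcal Z_{ii'}[X]\big).
$$

Thus $(\mathcal Q+\varepsilon\mathcal Z_{ii'})[X]\le\varepsilon\|X\|_F^2$. By (F1), each summand in (18) is at most $\varepsilon\|H_{ii'}\|_F^2$. This proves (17).

*Step 5: Conclusion.* Combining (16) and (17) gives

$$
\mathcal P'[H]\ge(1-\varepsilon)p-2\xi-\zeta .
$$

The errors $\xi$ and $\zeta$ do not depend on $H$, and they tend to zero as $m\to\infty$. For all sufficiently large $m$, we have $2\xi+\zeta\le(1-\varepsilon)\eta p$. Then $\mathcal P'[H]\ge(1-\varepsilon)(1-\eta)p$, which is (6) for $\mathcal P'$. ∎

## Appendix D: Proof of Theorem 5

Theorem 1 gives $\liminf\delta_L^{\rm opt}\ge(1-\rho_0)/(1+\rho_0)$. It gives a strictly larger lower limit along any subsequence on which $\nu$ is bounded away from zero. It remains to prove the upper bound when $\nu\to0$.

Fix $\varepsilon\in(0,1)$, and apply Theorem 3 with $r=(1-\varepsilon)\rho_0$. This fixes $D$ and gives

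$$
(1-\varepsilon)^2\rho_0<p\le(1-\varepsilon)\rho_0 .
$$

Call a vector *flat* if all its entries have the same modulus. Any sounding set with flat beams is realizable as a hybrid set: normalize the beams and place their gains in the diagonal matrices $W_{D,k}$. Unused chains and channel uses receive gain zero.

*Flat families in any dimension.* For $n\in\{N_r,N_t\}$, put $m=\lfloor n/D\rfloor$. Partition the coordinates into $D$ blocks of sizes $m_j\in\{m,m+1\}$. Let $\psi_{j,k}$, $0\le k<m_j$, be the orthonormal Fourier basis supported on block $j$. Define $S:\mathbb C^D\otimes\mathbb C^m\to\mathbb C^n$ by

$$
S(e_j\otimes e_k)=\sqrt{Dm_j/n}\ \psi_{j,k},\qquad 0\le k<m .
$$

For a sign vector $x\in\mathbb R^D$, every entry of $S(x\otimes e_k)$ has modulus $n^{-1/2}$. If $E$ is the orthogonal projector onto the range of $S$, then $SS^*=E+o(1)$ in operator norm.

The *frame operator* of a family $\{z\}$ is $\sum_zzz^*$. Let $\mathcal Y$ consist of the vectors $S(x\otimes e_k)$, with $x$ in a fixed Hadamard basis and $0\le k<m$. This is a flat family with at most $n$ members and frame operator $SS^*=E+o(1)$.

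The range of $I-E$ is spanned by the vectors $\psi_{j,m}$ from the blocks with $m_j=m+1$. Put $s=\lfloor\sqrt m\rfloor$. For each such block $j$ and each $0\le k<s$, take the two flat vectors

$$
\frac{\pm\psi_{j,m}+z_{j,k}}{\sqrt{2s}},\qquad z_{j,k}=\sum_{j'\ne j}\sqrt{m_{j'}/m_j}\ \psi_{j',k}.
$$

For fixed $j$, their frame operator is $\psi_{j,m}\psi_{j,m}^*+s^{-1}\sum_kz_{j,k}z_{j,k}^*$. The vectors $z_{j,k}$ are orthogonal as $k$ varies and have squared norms at most $D$. The second term therefore has norm at most $D/s$. Collecting these vectors over $j$ gives a flat family $\mathcal R$ with at most $2D\sqrt n$ members and frame operator $I-E+o(1)$.

*The sounding set.* Use subscripts $r$ and $t$ for the objects on the receive and transmit sides. The sounding set has three parts.

1. For each $x_iy_i^T$ from Theorem 3, pair every transmit beam $S_t(y_i\otimes e_{k'})$ with every receive beam $S_r(x_i\otimes e_k)$.
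2. Pair every vector of the Fourier basis of $\mathbb C^{N_t}$ with every receive beam in $\mathcal R_r$.
3. Pair every transmit beam in $\mathcal R_t$ with every receive beam in $\mathcal Y_r$.

Group the receive beams $N$ at a time. In units of $N_rN_t/N$, the three parts take at most

$$
p(1+D\nu),\qquad\nu+\frac{2D}{\sqrt{N_r}},\qquad\frac{4D}{\sqrt{N_t}}
$$

channel uses, respectively. Their sum tends to $p<\rho_0$, so the set eventually fits within $K$ channel uses.

*The captured energy.* Let $\|H\|_F=1$ and $\operatorname{rank}H\le L$. All $o(1)$ terms below are uniform in $H$. By (11) and (F1), the energy of the first part lies between $(1-\varepsilon)p$ and $1$ times

$$
\|S_r^*HS_t\|_F^2=\|E_rHE_t\|_F^2+o(1).
$$

Pairing receive and transmit families with frame operators $A$ and $B$ gives energy $\operatorname{tr}(H^*AHB)$. The second and third parts together therefore contribute

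$$
\|(I-E_r)H\|_F^2+\|E_rH(I-E_t)\|_F^2+o(1)=1-\|E_rHE_t\|_F^2+o(1).
$$

It follows that

$$
\lambda_L^-\ge(1-\varepsilon)p-o(1)\ge(1-\varepsilon)^3\rho_0-o(1),\qquad\lambda_L^+\le1+o(1).
$$

Substituting in (2) and then letting $\varepsilon\to0$ gives $\limsup\delta_L^{\rm opt}\le(1-\rho_0)/(1+\rho_0)$. ∎
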